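\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,times}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Private Distributed Profiling via Algebraic Gossip:\\
Unconditional Topology Hiding in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed user profiling, the graph over which users communicate is also the sensitive data on which they compute. A private algorithm must therefore hide its own network. We show that on expanders this can be done in polynomial time, with no cryptographic assumption and no trusted set-up, against passive coalitions that may be far larger than the connectivity of the network. There are two main results.
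\begin{enumerate}[i)]
\item We give a gossip algorithm which encodes the sum of the users' inputs as the dimension of a random vector space. On expanders with $N$ users it takes $O(\log N)$ rounds and polynomially many bits. A coalition of polynomial size, holding only a small share of each honest user's links, learns the sum and nothing else, up to an exponentially small error. The guarantee extends from sums to all polynomial-time functions of the graph and the inputs.
\item We apply this to the similarity graph of Tomozei and Massouli\'e, of average degree $\omega\ge C\log N$. Users obtain the spectral profiles that a trusted server would compute. Every coalition $T$ of up to $(N/\omega)^{1/3-\varepsilon}$ users learns nothing beyond the data and outputs of its members and of $O(|T|/\omega)$ other users. For general functions this number is optimal. It is zero when $|T|\le c\omega$, and with high probability when $T$ is chosen independently of the graph.
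\end{enumerate}
To our knowledge, no unconditional topology-hiding protocol with polynomial communication was known on such graphs, even against two colluding users.
\end{abstract}

\section{Introduction}
\label{sec:intro}
One attraction of a distributed recommendation system is that no server has to be trusted with everybody's taste. Tomozei and Massouli\'e~\cite{tm} showed that the server is not needed for accuracy. If each of $N$ users evaluates her similarity with about $\log N$ others, the leading eigenvectors of the resulting graph reveal the hidden classes of users, and they can be computed by gossip along its edges. In their conclusions they observe that the messages may leak private information, and they leave open the design of a distributed solution which does not.

If the communication network were public, classical secure multiparty computation~\cite{bgw,ddwy} would provide one. Here, however, the links record who has compared herself with whom, or who resembles whom. Ordinary communication primitives disclose them. Flooding reveals distances, routing reveals paths, and a user who takes part in a linear iteration observes the echo of her own messages. Computing over a network without revealing it is known as \emph{topology-hiding computation}~\cite{mor}. We study it under the following two assumptions.

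\begin{assumption}
\label{ass:net}
The users $V=\{1,\dots,N\}$ are the vertices of a graph $G$. Each knows her own neighbours, her own input and a few public numerical parameters. They have private random coins, and they communicate in synchronous rounds over private links, one for each edge of $G$.
\end{assumption}

\begin{assumption}
\label{ass:adv}
A coalition $T\subset V$ is fixed before the execution. Its members follow the protocol, pool all that they see, and have unlimited computing power.
\end{assumption}

We ask for protocols whose cost is polynomial in $N$, with an exponent that does not depend on $|T|$. We also want to go past the vertex connectivity of $G$, the usual limit on $|T|$. In the graphs of~\cite{tm} the connectivity can be as low as $\Theta(\log N)$, which is very few users in a large system.

Our approach is to compute a sum as a dimension. Each user contributes a number of random vectors that depends on her input, so the sum of the inputs can be read off the dimension of the space $W$ that they span. Users could learn $W$ by exchanging random linear combinations with their neighbours. But linear dependencies would then appear among the vectors they receive, in a pattern that betrays the graph. We avoid this as follows.
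\begin{itemize}
\item We stop the exchange early. The coalition has then seen only independent vectors, while every sufficiently large group of users already spans $W$ jointly.
\item By adding up vectors from such a group, each user obtains a few \emph{exactly uniform} elements of $W$. They carry no trace of the graph.
\item We start the exchange again from these samples, and again stop early. The samples are far more numerous than $\dim W$. Each user can thus collect enough combinations to span $W$ before any dependency caused by the network appears.
\end{itemize}

Section~\ref{sec:sum} describes and analyses this algorithm. In Section~\ref{sec:prof} we extend it to arbitrary functions and apply it to spectral profiling. Section~\ref{sec:concl} concludes and lists the limitations of the result.

\section{Related Work}
\label{sec:rwork}
Distributed algorithms for the eigenvectors of a network were given by Kempe and McSherry~\cite{kempe} and in~\cite{tm}. Neither offers a privacy guarantee. Hehir et al.~\cite{hehir} study spectral clustering under local differential privacy. There the users report perturbed links to a collector, at a cost in accuracy. We have no collector and lose no accuracy, but we protect only what the outputs do not reveal. Li et al.~\cite{li} modify consensus dynamics to prevent an observer from recovering the true topology. We require more, namely that the observations carry no information about it.

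Moran, Orlov and Richelson~\cite{mor} introduced topology-hiding computation against computationally bounded adversaries. Akavia, LaVigne and Moran~\cite{alm} achieve it efficiently on all graphs, under public-key assumptions.

The closest work concerns unbounded adversaries. Hinkelmann and Jakoby~\cite{hj} showed that on general networks some leakage is then unavoidable. Ball et al.~\cite{bbcmm} gave the first positive results, notably for cycles with one corrupted party. For one corruption, the later paper~\cite{minimal} proves that unconditional protocols exist if all candidate graphs are $2$-connected, and that key agreement is necessary otherwise. Banoun, Boyle and Cohen~\cite{wheels} study subgraphs of wheels, and tolerate many corruptions on the special class of friendship graphs. Our result combines polynomial cost, polynomially many corruptions, and a class of networks that contains typical sparse random graphs. Giving up a few honest users in order to tolerate coalitions larger than the degree is the almost-everywhere paradigm of Dwork et al.~\cite{dppu} and of Garay and Ostrovsky~\cite{go}, where the network is public.

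Our tools come from network coding. The exchange of random linear combinations is the algebraic gossip of Deb, M\'edard and Choute~\cite{deb}. We pass from cuts to ranks as do Koetter and M\'edard~\cite{km} and Ho et al.~\cite{ho}. Subspaces as messages appear in~\cite{kk}, and secrecy against an observer of few links in~\cite{cy}. Jafari Siavoshani et al.~\cite{jfd} showed that the subspaces received in random network coding can be used to \emph{infer} the topology. The encoding of a sum as a dimension and the resampling step, which together remove this leakage, are to our knowledge new. In Section~\ref{sec:general} we also use the edge masks of Chaum~\cite{chaum}.

\section{Summation by Rank}
\label{sec:sum}
In this section each user $v$ holds a bit $x_v$, and all users wish to learn $\sum_v x_v$. Table~\ref{tab:not} collects the notations.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.62\textwidth}}
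$H=V\setminus T$ & The honest users; $G[H]$ is the graph they induce\\
$e(S,S')$ & Number of pairs $(u,v)\in S\times S'$ that are adjacent in $G$\\
$\Delta,\ h$ & Public bounds on the degree and on the edge expansion\\
$t$ & Public bound on the size of the coalition, $t\ge1$\\
$\ell$ & Public radius of the sampling step, $\ell\ge1$\\
$\kappa$ & Security parameter\\
$\F$ & The field with $q$ elements, where $q$ is the least power of two with $q\ge 3N^42^{\kappa}$
\end{tabular}
\caption{Notations}
\label{tab:not}
\end{table}

\subsection{Privacy Model}
The \emph{view} of $T$ consists of the neighbour lists, inputs, coins and received messages of its members. Let $f$ prescribe an output for each user, as a function of $G$ and of all inputs. We say that a protocol \emph{computes $f$ privately on $(G,T)$ with error $\delta$} if the following hold for all inputs.
\begin{itemize}
\item With probability at least $1-\delta$, all users obtain their prescribed outputs.
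\item The view of $T$ is within total variation distance $\delta$ of the output of a polynomial-time \emph{simulator}. The simulator is given only the public parameters and the identities, neighbour lists, inputs and prescribed outputs of the members of $T$.
\end{itemize}
In all our statements, one protocol and one simulator serve for all admissible pairs $(G,T)$. The coalition thus cannot distinguish two admissible graphs which give it the same neighbours and the same outputs.

\subsection{Conditions and Main Result}
Define the integers
\begin{equation}
\label{eq:par}
k=\lceil 4\Delta/h\rceil,\qquad D=8k\lceil\ln N\rceil,\qquad r=4t\Delta D,\qquad b=4tkD .
\end{equation}
We work under the following conditions:
\begin{subequations}
\label{C}
\begin{align}
\label{C1}&\parbox[t]{.82\textwidth}{All degrees are at most $\Delta$, and $e(S,V\setminus S)\ge h|S|$ whenever $|S|\le N/2$, where $h\ge4$.}\\
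\label{C2}&\parbox[t]{.82\textwidth}{$|T|\le t$, and each honest user has at most $h/4$ neighbours in $T$.}\\
\label{C3}&\parbox[t]{.82\textwidth}{In $G$ and in $G[H]$, each ball of radius $\ell$ contains at least $b$ users.}\\
\label{C4}&\parbox[t]{.82\textwidth}{$2rb\,\Delta^{\ell-1}\le N$.}
\end{align}
\end{subequations}

\begin{theorem}
\label{thm:sum}
The algorithm of Section~\ref{sec:alg} computes $\sum_vx_v$ privately, with error $2^{-\kappa}$, on every pair $(G,T)$ satisfying~\eqref{C}. It takes $2D+\ell=O((\Delta/h)\log N)$ rounds, sends $O(DN^3\log q)$ bits on each edge, and runs in time polynomial in $N$ and $\kappa$.
\end{theorem}

Condition~\eqref{C1} says that $G$ is an expander. It implies that all degrees are at least $h$, so that $k\ge4$. Condition~\eqref{C2} prevents the coalition from surrounding an honest user; it is removed in Section~\ref{sec:app}. Conditions~\eqref{C3} and~\eqref{C4} together limit $t$. When $\Delta/h$ is bounded and balls grow at nearly the maximal rate, they allow $t$ to be nearly $(N/\Delta)^{1/3}$.

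\begin{remark}
Edge expansion alone already gives coalitions of polynomial size. By~\eqref{C1} and~\eqref{C2}, a ball $S$ of $G[H]$ with $|S|\le N/2$ sends at least $3h|S|/4$ edges to the rest of $H$. The next ball is therefore larger by a factor of at least $1+3/k$, and the same holds in $G$. For bounded $\Delta$ and large $N$, Conditions~\eqref{C3} and~\eqref{C4} thus hold with $\ell=\lceil\ln b/\ln(1+3/k)\rceil$ and $t=\lfloor N^c\rfloor$, for some $c=c(\Delta)>0$.
\end{remark}

\subsection{The Algorithm}
\label{sec:alg}
All messages are row vectors of $\F^m$, with $m=(r+1)N$. A \emph{random combination} of a list of vectors is a linear combination with fresh, independent, uniform coefficients in $\F$. We call these the \emph{mixing coefficients}.

The basic routine, \textsc{Gossip}$(w)$, has a parameter $N\le w\le N^2$. Each user starts with a list of vectors, her \emph{sources}. In round $\tau=1,\dots,D$ she sends to each neighbour $w_\tau$ random combinations of her current list, drawn separately for each neighbour. She then appends to her list the vectors she has received. The widths are
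\[
w_1=k,\qquad w_{\tau+1}=\min\{w,\ w_\tau+\lfloor w_\tau/k\rfloor\}.
\]
Until they reach $w$, they grow by a factor of at least $1+1/(2k)\ge e^{1/(3k)}$ per round. Hence
\begin{equation}
\label{eq:width}
0\le w_\tau-w_{\tau-1}\le w_\tau/k,\qquad\text{and $w_\tau=w$ in the last $2k\lceil\ln N\rceil$ rounds.}
\end{equation}

The algorithm has three phases.
\begin{enumerate}
\item \emph{Spreading.} User $v$ picks $r+x_v$ independent uniform vectors of $\F^m$. With these as sources, the users run \textsc{Gossip}$(N)$. From now on, a \emph{draw} of $v$ means a fresh random combination of her list at the end of this phase.
\item \emph{Sampling.} At step $i=1,\dots,\ell+1$, each user prepares $rb\,\Delta^{\ell+1-i}$ vectors. The $j$-th is a draw of her own plus, if $i>1$, the sum of the $j$-th vectors of all batches she received at step $i-1$. If $i\le\ell$, she cuts the prepared vectors into $\Delta$ equal batches, sends a different batch to each neighbour, and discards the rest. The $rb$ vectors prepared at step $\ell+1$ are her \emph{samples}.
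\item \emph{Collecting.} The users run \textsc{Gossip}$(bN)$ with their samples as the only sources. Each user outputs the rank of the vectors she received in this phase, minus $rN$.
\end{enumerate}
By~\eqref{C4}, Phase~2 sends at most $2rb\,\Delta^{\ell-1}\le N$ vectors along each edge in each direction. In total an edge carries $O(DbN)$ vectors of $O(rN)$ field elements. Since $rb\le N$ and $\ell\le\log_2N$, this gives the costs stated in Theorem~\ref{thm:sum}.

\subsection{Analysis}
The proof rests on three lemmas, which are established in the appendix. In a run of \textsc{Gossip}, each vector is a formal linear combination of the sources. We call the coefficients of this combination its \emph{coordinates}. They depend on the mixing coefficients only, and not on the values of the sources. The vectors of Phase~2 likewise have coordinates with respect to the sources of Phase~1.

The first lemma says that the coalition sees no formal dependency.

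\begin{lemma}
\label{lem:indep}
Assume~\eqref{C1}, \eqref{C2} and~\eqref{C4}. Run \textsc{Gossip}$(aN)$, for an integer $1\le a\le b$, with at least $ar$ sources per honest user. Afterwards, let each honest user send up to $aN$ further vectors to each neighbour in $T$. Each of them is a fresh random combination of her final list, possibly added to other random combinations of users' final lists. Then, except with probability $N^3/q$, the coordinates of all vectors sent from $H$ to $T$ are linearly independent, even when restricted to the honest sources.
\end{lemma}

The second says that a somewhat larger group holds everything.

\begin{lemma}
\label{lem:span}
Assume~\eqref{C1} and~\eqref{C4}, and let $R=rN+\sum_vx_v$. Fix a set $Y$ of at least $b$ users. Except with probability $N^3/q$, the coordinates of the vectors held by $Y$ at the end of Phase~1 span $\F^R$.
\end{lemma}

The third describes the samples. Call a draw \emph{clean} if it is made by an honest user and ends up in a sample of an honest user, having passed through honest users only. Let $\mathcal C_T$ be the collection of the mixing coefficients of all three phases, except those of the clean draws.

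\begin{lemma}
\label{lem:sample}
Assume~\eqref{C}. The collection $\mathcal C_T$ determines the coordinates of the vectors received by $T$ in Phases~1 and~2, and those of the samples of $T$. Outside an event of probability at most $N^4/q$, which is determined by $\mathcal C_T$, the coordinates of the honest samples are independent and uniform on $\F^R$ conditionally on $\mathcal C_T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $X$ be the $R\times m$ matrix whose rows are the sources of Phase~1. It is uniform and independent of the mixing coefficients. A vector with coordinates $\varphi\in\F^R$ has value $\varphi X$. We use two elementary facts. A uniform matrix has full rank except with probability at most $2/q$. If $M$ is a fixed matrix with independent rows and $Z$ is uniform, then $MZ$ is uniform.

\emph{Correctness.} Let the rows of $Z$ be the coordinates of all samples. The vectors received by a user $u$ in Phase~3 are the rows of $M_uZX$, where $M_u$ depends only on the mixing coefficients of Phase~3. The set $\{u\}$ satisfies~\eqref{C2} because $h\ge4$. By Lemma~\ref{lem:indep} with $a=b$, the rows of $M_u$ are independent, except with probability $N^3/q$. By Lemma~\ref{lem:sample} for the empty coalition, $Z$ is uniform given $\mathcal C_\emptyset$, except with probability $N^4/q$.

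Outside these events $M_uZ$ is uniform, with $R$ columns and at least $hbN\ge4rN\ge R$ rows. If $M_uZ$ and $X$ both have rank $R$, so does their product, and $u$ outputs $R-rN=\sum_vx_v$. The probability that some user fails is at most $(2N^4+2N+2)/q\le2^{-\kappa}$.

\emph{Privacy.} The view of $T$ is a function of its neighbour lists, inputs, mixing coefficients and sources, and of the vectors it receives from $H$. The simulator knows $R$ from the output. It proceeds as follows.
\begin{itemize}
\item It picks the mixing coefficients of $T$ uniformly, and picks a uniform $R\times m$ matrix $\tilde X$.
\item It uses successive rows of $\tilde X$ for the sources of $T$ and for the vectors sent from $H$ to $T$ in Phases~1 and~2.
\item It uses independent random combinations of all rows of $\tilde X$ for the vectors sent from $H$ to $T$ in Phase~3.
\end{itemize}
There are enough rows, since $H$ sends at most $t\Delta(D+1)N\le rN/2\le r|H|$ vectors to $T$ in the first two phases.

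In the real execution, let the rows of $\Phi$ be the coordinates of the vectors listed in the second item. Let the rows of $\Psi$ be those of the vectors listed in the third, again with respect to the sources of Phase~1. Then
\[
\Psi=MZ_H+M'Z_T,
\]
where $Z_H$ and $Z_T$ hold the coordinates of the samples of $H$ and of $T$, and $M,M'$ depend only on the mixing coefficients of Phase~3. By Lemma~\ref{lem:sample}, the collection $\mathcal C_T$ determines $\Phi$, $Z_T$, $M$ and $M'$.

Let $\mathcal E$ be the event that $\Phi$ has independent rows, that $M$ has independent rows, and that the exceptional event of Lemma~\ref{lem:sample} does not occur. It is determined by $\mathcal C_T$. Lemma~\ref{lem:indep} with $a=1$ applies to $\Phi$: the messages of Phase~2 are its further vectors, and the sources of $T$ are distinct unit vectors that vanish on the honest sources. Lemma~\ref{lem:indep} with $a=b$ applies to $M$. Thus $\mathcal E$ fails with probability at most $(N^4+2N^3)/q\le2^{-\kappa}$.

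Fix a value of $\mathcal C_T$ in $\mathcal E$. Then $Z_H$ is uniform, so $\Psi$ is uniform, and it is independent of $X$. Complete $\Phi$ to an invertible $R\times R$ matrix $Q$ whose first rows are $\Phi$, and put $\tilde X=QX$. Then $\tilde X$ is uniform, $\Phi X$ consists of its first rows, and
\[
\Psi X=(\Psi Q^{-1})\tilde X,
\]
with $\Psi Q^{-1}$ uniform and independent of $\tilde X$. This is exactly the law produced by the simulator. The mixing coefficients of $T$ belong to $\mathcal C_T$ and are uniform in both experiments. The two views can therefore be coupled so as to coincide on $\mathcal E$.
\end{proof}

\begin{remark}
The algorithm uses no identifiers, and the simulator treats all links from $H$ to $T$ alike. In an anonymous network the coalition does not even learn whether two of its links lead to the same honest user.
\end{remark}

\section{From Sums to Profiles}
\label{sec:prof}

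\subsection{General Functions}
\label{sec:general}
We use the theorem of Ben-Or, Goldwasser and Wigderson~\cite{bgw} in the following form. Suppose that every pair of the $N$ users has a private channel. Then a Boolean circuit of size $s$ and depth $d$, with private inputs and outputs, can be evaluated in $O(d+1)$ rounds and in time polynomial in $N$ and $s$. The lengths of all messages are public. The view of any passive coalition of fewer than $N/2$ users can be simulated exactly, in polynomial time, from its inputs and outputs.

\begin{theorem}
\label{thm:general}
Let $f$ be computed from the adjacency matrix of $G$ and the users' inputs by a Boolean circuit of size $s$ and depth $d$. There is a protocol which computes $f$ privately, with error $2^{-\kappa}$, on every pair $(G,T)$ satisfying~\eqref{C}. It takes $O((d+1)(\Delta/h)\log N)$ rounds. Its communication and running time are bounded by a fixed polynomial in $N$, $s$ and $\kappa$.
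\end{theorem}

\begin{proof}
We first let a user $u$ send a bit $\mu$ to any other user $u'$. The two ends of each edge exchange uniform bits, whose sum modulo $2$ is the \emph{mask} of the edge. Let $\sigma_v$ be the sum modulo $2$ of the masks at $v$, to which $\mu$ is added if $v=u$. Each mask occurs twice, so $\sum_v\sigma_v=\mu$ modulo $2$. The users run the algorithm of Theorem~\ref{thm:sum} with $x_{u'}=0$ and $x_v=\sigma_v$ for $v\ne u'$. User $u'$ adds $\sigma_{u'}$ to the result and obtains $\mu$ modulo $2$.

The graph $G[H]$ is connected. Otherwise it would have a component $S$ with $|S|\le N/2$, and then $h|S|\le e(S,T)\le h|S|/4$. Fix the bits exchanged on the edges that meet $T$. The masks on a spanning tree of $G[H]$ then make $(\sigma_v)_{v\in H}$ uniform subject to its parity. This parity is the sum of the masks between $H$ and $T$, plus $\mu$ if $u\in H$.

If $u'\in H$, the inputs $x_v$ of the other honest users are therefore independent uniform bits, whatever $\mu$ is. If $u'\in T$, the simulator is entitled to $\mu$ and so knows the parity. In both cases it can sample $\sum_vx_v$ with the correct conditional law, and then call the simulator of Theorem~\ref{thm:sum}. It needs $\mu$ only when $u$ or $u'$ belongs to $T$.

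Now run the protocol of~\cite{bgw}, each user supplying her input and her row of the adjacency matrix. Note that $t<N/2$ by~\eqref{C4}. Send each of its $J$ bits as above, with independent coins and security parameter $\kappa+\lceil\log_2 2J\rceil$. The bits of one round are sent in parallel.

Except with probability $2^{-\kappa-1}$, the execution coincides with an idealised one in which every recipient continues with the correct bit. In the idealised execution, the $J$ transmissions are independent given the inputs and coins of the protocol of~\cite{bgw}. Replacing each by its simulation costs at most $2^{-\kappa-1}$ in total. These simulations need only the bits sent or received by $T$, which the simulator of~\cite{bgw} provides.
\end{proof}

\subsection{Application: Random Similarity Graphs}
\label{sec:app}

\subsubsection{Statistical Model}
Fix $\beta>0$ and $0<\varepsilon<1/3$. We assume that pairs of users are linked independently, with probabilities $p_{uv}$ such that
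\begin{equation}
\label{eq:model}
\beta\omega/N\le p_{uv}\le\omega/N,\qquad C\ln N\le\omega\le N^{1-\varepsilon},
\end{equation}
where $C=64/\beta$. Only $N$, $\omega$, $\beta$ and $\varepsilon$ are public. This covers the graph of probed pairs in~\cite{tm}. It also covers the graph of similar pairs, when the similarity probabilities between classes are positive.

\subsubsection{Privacy against Arbitrary Coalitions}
We now allow the coalition to be placed anywhere, even as a function of the graph.

\begin{theorem}
\label{thm:random}
Assume~\eqref{eq:model}, let $t_0=\lfloor(N/\omega)^{1/3-\varepsilon}\rfloor$, and let $f$ be computable in polynomial time. There are a constant $c=c(\beta)>0$ and a protocol, running in time polynomial in $N$ and $\kappa$, such that the following holds with probability $1-o(1)$ over $G$.

For every coalition $T$ with $|T|\le t_0$ there is a set $B$ of at most $|T|/(c\omega)$ further users such that the protocol computes $f$ privately on $(G,T\cup B)$, with error $2^{-\kappa}$. In particular $B=\emptyset$ for every coalition with $|T|<c\omega$.

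Moreover, if $T$ is chosen independently of $G$ and $|T|\le t_0$, then $B=\emptyset$ with probability $1-o(1)$.
\end{theorem}

The view of $T$ is part of the view of $T\cup B$. Hence $T$ learns nothing beyond the neighbour lists, inputs and outputs of $T\cup B$. The proof uses the following standard properties of the graph.

\begin{lemma}
\label{lem:graph}
Let $\Delta=\lceil2\omega\rceil$, $h=\beta\omega/4$ and $\lambda=C_0\sqrt\omega$, for a suitable absolute constant $C_0$. With probability $1-o(1)$, Condition~\eqref{C1} holds and
\begin{equation}
\label{eq:mix}
e(S,S')\le\Delta|S||S'|/N+\lambda\sqrt{|S||S'|}\qquad\text{for all }S,S'\subset V.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a graph as in Lemma~\ref{lem:graph}, with $N$ large. Put
\[
g=(h/2\lambda)^2=\Theta(\omega),\qquad t=2t_0,\qquad \ell=\lceil\ln b/\ln g\rceil .
\]
We use the protocol of Theorem~\ref{thm:general}, and check the remaining conditions~\eqref{C} for $T\cup B$.

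\emph{Condition~\eqref{C4}.} Here $k=O(1)$, $r=O(\omega t\log N)$ and $b=O(t\log N)$. Since $\omega\to\infty$ we have $\Delta\le g^{1+\varepsilon}$, and so $\Delta^{\ell-1}\le b^{1+\varepsilon}$. As $(1/3-\varepsilon)(3+\varepsilon)\le1-2\varepsilon$ and $N/\omega\ge N^\varepsilon$,
\[
2rb\,\Delta^{\ell-1}=O\big(\omega\,(t\log N)^{3+\varepsilon}\big)=O\big(N\,(N/\omega)^{-2\varepsilon}\log^4N\big)=o(N).
\]

\emph{Condition~\eqref{C2}.} Start from $B=\emptyset$. As long as some user outside $T\cup B$ has more than $h/4$ neighbours in $T\cup B$, add her to $B$. At a stage where $1\le|B|\le|T|$, inequality~\eqref{eq:mix} gives
\[
\frac{h|B|}4\le e(B,T\cup B)\le\frac{2\Delta|B||T|}{N}+\lambda\sqrt{2|B||T|}.
\]
The first term on the right is at most $h|B|/8$, because $|T|=o(N)$. Hence $|B|\le32|T|/g<|T|$. The process thus never reaches $|B|=|T|$, and it stops with $|B|\le32|T|/g$. We set $c=g/(32\omega)$. The final set $T\cup B$ satisfies~\eqref{C2}.

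\emph{Condition~\eqref{C3}.} Let $S\subset S'$ be balls with the same centre and consecutive radii, either in $G$ or in $G$ with $T\cup B$ removed. Each user of $S$ has at least $3h/4$ neighbours in $S'$. Suppose that $|S'|<b$. Since $b\le N/k$ by~\eqref{C4}, we have $\Delta|S'|/N\le h/4$. Then~\eqref{eq:mix} yields $h|S|/2\le\lambda\sqrt{|S||S'|}$, that is, $|S'|\ge g|S|$. A ball of radius $\ell$ therefore has at least $\min(b,g^\ell)=b$ users.

Finally, let $T$ be independent of $G$. A given user has more than $h/4$ neighbours in $T$ with probability at most
\[
\Big(\frac{4e\,t_0\,\omega}{Nh}\Big)^{h/4}=\Big(\frac{16e\,t_0}{\beta N}\Big)^{\beta\omega/16}\le N^{-2}.
\]
By a union bound, with probability $1-o(1)$ no user is ever added to $B$.
\end{proof}

\begin{remark}
For general $f$, the order $|T|/\omega$ cannot be improved by any protocol. Take $j$ pairwise non-adjacent users, and let $T$ consist of their at most $j\Delta$ neighbours. Let $f$ deliver a uniform input bit of each of them to her own honest recipient elsewhere. Given the view of $T$, the inputs and coins in distinct components of $G[H]$ are independent. By resampling the recipients' outputs, one can thus guess the $j$ bits from the view of $T$ as reliably as the recipients do. A simulator must then be given the sender or the recipient of each bit.
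\end{remark}

\begin{remark}
Apart from its last paragraph, the proof uses only the properties in Lemma~\ref{lem:graph}, with $g>32$ and $\Delta\le g^{1+\varepsilon}$. It therefore also applies to all large $\Delta$-regular graphs whose nontrivial eigenvalues are $O(\sqrt\Delta)$ in absolute value, when $\Delta$ is a sufficiently large constant.
\end{remark}

\subsubsection{Private Spectral Profiling}
Let the input of each user consist of her similarity values and her ratings. Let $f$ return to her the profile of~\cite{tm}. This is her row of the $L$ leading normalised eigenvectors of the similarity matrix, scaled by $\sqrt N$ and computed to precision $1/N$. Under the hypotheses of~\cite[Theorem~1]{tm}, the relevant eigenvalues are separated by $\Omega(\omega)$ with high probability, so a deterministic polynomial-time algorithm achieves this precision.

By Theorem~\ref{thm:random}, users obtain exactly the output of that algorithm. The conclusion of~\cite[Theorem~1]{tm} therefore holds unchanged: with probability $1-o(1)$, and for a suitable choice of signs of the eigenvectors, all but $o(N)$ profiles lie within $o(1)$ of a vector determined by the user's class. Privacy thus costs no accuracy, and a degree of order $\log N$ still suffices.

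The local votes of~\cite{tm} are also polynomial-time functions of the profiles and ratings. They can be included in $f$, so that a user receives her recommendations without learning who voted, or even her own profile.

\section{Conclusions}
\label{sec:concl}
We have shown that the users of a sparse expander can evaluate any efficient function of their network, in polynomial time, while hiding that network from passive coalitions of polynomial size and unlimited computing power. For such coalitions, this provides the private distributed profiling method asked for in~\cite{tm}.

The result has limits. The cost is polynomial but far from practical, and rounds are synchronous. Users who deviate from the protocol are not covered. The guarantee also says nothing about what the prescribed outputs themselves reveal, which has to be controlled by the choice of $f$.

Two questions about efficiency remain. Our exponent $1/3$ arises as follows, up to lower-order factors. Phase~3 needs $tR/N$ samples per user, each sample costs $t$ transmissions, and the $t$ colluders must see fewer than $R$ of these. We do not know whether polynomial cost is compatible with a constant fraction of colluders. Nor do we know whether it can be achieved on well-connected graphs that do not expand.

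\appendix

\section{Proof of Lemma~\ref{lem:indep}}
\label{app:indep}
Write $w=aN$, and $p(U)=e(U,T)$ for $U\subset H$. We may assume that exactly $w$ further vectors are sent on each link from $H$ to $T$. Consider the flow network with an origin, a sink, the vertices $(v,\tau)$ for $v\in H$ and $0\le\tau\le D$, and the following arcs:
\begin{itemize}
\item from the origin to $(v,0)$, of capacity $ar$;
\item from $(v,\tau-1)$ to $(v,\tau)$, of infinite capacity;
\item from $(v,\tau-1)$ to $(v',\tau)$, of capacity $w_\tau$, for each honest neighbour $v'$ of $v$;
\item from $(v,\tau-1)$ to the sink, of capacity $w_\tau p(\{v\})$, and from $(v,D)$ to the sink, of capacity $w\,p(\{v\})$.
\end{itemize}
We claim that some flow saturates all arcs into the sink.

Take a cut of finite capacity, and let $U_\tau$ be the set of users $v$ with $(v,\tau)$ on the side of the sink. Then $U_0\supset U_1\supset\dots\supset U_D$. By the max-flow min-cut theorem, it suffices to prove that
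\begin{equation}
\label{eq:cut}
ar|U_0|+\sum_{\tau=1}^Dw_\tau\,e(H\setminus U_{\tau-1},U_\tau)\ \ge\ \sum_{\tau=1}^Dw_\tau\,p(U_{\tau-1})+w\,p(U_D).
\end{equation}
Since $w_D=w$, the right-hand side is at most $2\sum_\tau w_\tau p(U_{\tau-1})$. This is at most $2Dwt\Delta=arN/2$, which settles the case $|U_0|>N/2$.

Suppose that $|U_0|\le N/2$. By~\eqref{C2}, the right-hand side of~\eqref{eq:cut} is at most $\frac h2\sum_\tau w_\tau|U_{\tau-1}|$. By~\eqref{C1} and~\eqref{C2},
\[
e(H\setminus U_{\tau-1},U_\tau)\ge\tfrac{3h}4|U_{\tau-1}|-\Delta\big(|U_{\tau-1}|-|U_\tau|\big).
\]
Summation by parts and~\eqref{eq:width} give
\[
\sum_{\tau=1}^Dw_\tau\big(|U_{\tau-1}|-|U_\tau|\big)\le k|U_0|+\frac1k\sum_{\tau=1}^Dw_\tau|U_{\tau-1}|.
\]
The left-hand side of~\eqref{eq:cut} is therefore at least
\[
(ar-k\Delta)|U_0|+\Big(\frac{3h}4-\frac\Delta k\Big)\sum_{\tau=1}^Dw_\tau|U_{\tau-1}|.
\]
As $r\ge k\Delta$ and $\Delta/k\le h/4$, the claim follows.

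Decompose an integral saturating flow into unit paths. Give each path its own honest source, and its own message on each later arc of finite capacity that it uses. Choose the mixing coefficients in $\{0,1\}$ so that each such message copies the preceding vector of its path, and set all other coefficients to zero. For this choice, the vectors sent from $H$ to $T$ are distinct honest sources, with one possible exception: a further vector may also contain combinations used in earlier further vectors. Ordered by time, the coordinates on the chosen sources thus form a triangular matrix with unit diagonal.

The corresponding minor is therefore a nonzero polynomial in the mixing coefficients. It has at most $t\Delta(D+1)w\le arN/2\le N^2$ rows, and its entries have degree at most $D+1\le N$. By the Schwartz--Zippel lemma, it vanishes with probability at most $N^3/q$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:span}}
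Build the network of Appendix~\ref{app:indep} on all users, with $w=N$ and two changes. The arc from the origin to $(v,0)$ has capacity $r+x_v\le2r$. The only arcs into the sink come from the vertices $(y,D)$ with $y\in Y$, and they have infinite capacity. We claim that some flow saturates all arcs leaving the origin.

Take a cut of finite capacity, and let $S_\tau$ be the set of users $v$ with $(v,\tau)$ on the side of the origin. Then $S_0\subset\dots\subset S_D\subset V\setminus Y$. It suffices to show that
\begin{equation}
\label{eq:cut2}
\sum_{\tau=1}^Dw_\tau\,e(S_{\tau-1},V\setminus S_\tau)\ge2r|S_0|,
\end{equation}
and we may assume $S_0\ne\emptyset$. Let $\nu=\min(|S_0|,b)$, so that $\nu\ge b|S_0|/N$. If $e(S_{\tau-1},V\setminus S_\tau)\ge h\nu/2$ in one of the last $2k\lceil\ln N\rceil$ rounds, that round contributes at least $Nh\nu/2\ge hb|S_0|/2\ge2r|S_0|$, which proves~\eqref{eq:cut2}.

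Suppose that there is no such round. Put $m_\tau=\min(|S_\tau|,N-|S_\tau|)\ge\nu$. In each of these rounds, \eqref{C1} gives
\[
h\,m_{\tau-1}\le e(S_{\tau-1},V\setminus S_{\tau-1})\le h\nu/2+\Delta\big(|S_\tau|-|S_{\tau-1}|\big),
\]
and hence $|S_\tau|-|S_{\tau-1}|\ge2m_{\tau-1}/k$. Since $(1+2/k)^k\ge e$, we have $|S_\tau|>N/2$ after the first $k\lceil\ln N\rceil$ of these rounds. In each of the remaining $k\lceil\ln N\rceil$ rounds, $N-|S_\tau|$ is multiplied by at most $1-2/k$. Thus $N-|S_D|<1$, which contradicts $S_D\cap Y=\emptyset$. The claim follows.

As in Appendix~\ref{app:indep}, an integral flow gives a choice of mixing coefficients for which $Y$ holds a copy of each of the $R\le N^2$ sources. Some $R\times R$ minor of the coordinates held by $Y$ is therefore a nonzero polynomial, of degree at most $N^3$. We conclude by the Schwartz--Zippel lemma.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:sample}}
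A vector prepared at step $i\le\ell$ of Phase~2 is sent to at most one neighbour, who adds it to exactly one vector of step $i+1$. Each draw therefore follows a single walk, fixed in advance, and enters at most one sample. A clean draw enters no vector that is received or prepared by $T$ in Phase~2. This proves the first assertion.

By induction on $i$, a vector prepared by $z$ at step $i$ is a sum of draws, one for each walk of length at most $i-1$ that ends at $z$. The draw is made by the first user of the walk. Let $z$ be honest, and let $Y_z$ be the ball of radius $\ell$ around $z$ in $G[H]$. Each sample of $z$ then contains at least one clean draw of every user in $Y_z$.

Let $\Omega_y\subset\F^R$ be the span of the coordinates of the vectors held by $y$ after Phase~1. By~\eqref{C3}, Lemma~\ref{lem:span} and a union bound,
\[
\sum_{y\in Y_z}\Omega_y=\F^R\qquad\text{for all }z\in H,
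\]
except with probability $N^4/q$. This event depends only on the mixing coefficients of Phase~1, which belong to $\mathcal C_T$.

Given $\mathcal C_T$, the clean draws are independent, and the coordinates of a clean draw of $y$ are uniform on $\Omega_y$. A sum of independent uniform elements of subspaces is uniform on the sum of these subspaces. The coordinates of an honest sample are thus a fixed vector plus a uniform element of $\F^R$. Distinct samples contain disjoint sets of draws, so they are independent.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:graph}}
Each degree has mean at most $\omega$. By a Chernoff bound, it exceeds $2\omega$ with probability at most $e^{-\omega/3}=o(1/N)$.

For a set $S$ of size $j\le N/2$, the mean of $e(S,V\setminus S)$ is at least $\beta\omega j/2=2hj$. This count is therefore below $hj$ with probability at most $e^{-\beta\omega j/16}\le N^{-4j}$. Summing over the at most $N^j$ sets of each size gives~\eqref{C1}.

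Let $A$ be the adjacency matrix of $G$. By~\cite[Theorem~5.2]{lr} (see also~\cite[Lemma~2]{tm}), if edges are independent with probabilities at most $\omega/N$ and $\omega\ge\ln N$, then $\|A-\mathbb EA\|\le C_0\sqrt\omega$ with probability at least $1-1/N$. On this event,
\[
e(S,S')=\mathbf 1_S^{\top}A\,\mathbf 1_{S'}\le\frac\omega N|S||S'|+C_0\sqrt{\omega|S||S'|},
\]
which implies~\eqref{eq:mix}.\hfill$\Box$

\end{document}
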